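# A Constant-Factor Approximation Algorithm for Finding Max-Min Diverse Common Bases of Two Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of solutions offers real alternatives only if no two of its members are alike. This leads to the problem of finding $k$ solutions whose minimum pairwise Hamming distance is as large as possible. We give a randomized constant-factor approximation algorithm for this problem over the common bases of two arbitrary matroids. The algorithm uses only independence oracles, allows arbitrary nonnegative weights, and runs in time polynomial in the input size and $k$. Among matroid problems, such a guarantee was known only for the bases of a single matroid with unit weights. Our result also covers bipartite matchings, arborescences, shortest paths, and minimum-cost common bases.

## 1 Introduction

An optimization model rarely captures everything its users care about, so it is often better to offer them several substantially different solutions [1]. The two usual measures of diversity are the sum and the minimum of the pairwise Hamming distances.

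For the sum, general approximation frameworks are available [9, 13]. In particular, Hanaka et al. [13] obtain the factor $\max(1-2/k,1/2)$ whenever one can optimize a linear function with some elements forced in or out. One of their main applications is to common bases of two matroids, where exact optimization needs exponentially many oracle queries [2]. However, a large sum does not prevent the solutions from forming two tight clusters. Hanaka et al. therefore close their paper by asking about the approximability of the minimum distance.

Most algorithms for the minimum distance take time exponential in $k$ and in the target distance or solution size [4, 5, 14]. The closest work to ours is that of Goswami et al. [11]. They recently gave a randomized polynomial-time $1/6$-approximation for the bases of one matroid with unit weights. Their proof uses the concentration of swap rounding [3] and a comparison of Hamming balls through basis exchanges. Neither tool extends to two matroids. For example, a long even cycle has only two perfect matchings, so it admits neither concentrated rounding nor small exchanges.

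Our main result is a **polynomial-time constant-factor approximation for the max-min diversity of common bases of any two matroids, with $k$ part of the input** (Theorem 14). The same $k$ solutions also cover all common bases with a radius within a constant factor of the smallest possible. The constants are absolute, but the factor we prove is extremely small and the exponent of $k$ is very large.

The algorithm repeatedly adds a solution far from those already chosen, as in [10, 17]. To find one, it fixes a random set of elements to their values in a known solution $B$ and then moves as far from $B$ as possible. The difficulty is that the result may be a slight modification of another known solution $A$. We prove that, for two matroids, either this is unlikely or a suitable random linear objective already finds a far solution.

Random fixing is a known heuristic in integer programming [18], and Kumabe [14] uses random objectives to find far solutions in parameterized algorithms. One step of our algorithm adapts the random walk of Lovett and Meka [15]. Our contribution is the dichotomy above and the framework built on it.

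Section 2 gives definitions and tools. Section 3 presents the framework, and Section 4 applies it to common bases. Section 5 derives further applications, and Section 6 lists open problems.

## 2 Preliminaries

Let $E$ be a set of $n$ elements with weights $w\colon E\to\mathbb Q_{\ge0}$, and let $\mathcal X\subseteq 2^E$ be a nonempty family of feasible solutions. We identify sets with their characteristic vectors, write $\chi_u$ for a unit vector, and put $x(U)=\sum_{e\in U}x_e$. Define
$$d(X,Y)=w(X\triangle Y),\qquad d(X,\mathcal Y)=\min_{Y\in\mathcal Y}d(X,Y),\qquad \operatorname{rad}(\mathcal Y)=\max_{X\in\mathcal X}d(X,\mathcal Y).$$

**Definition (Max-Min Diverse Solutions).** Given $k\ge2$, find $Y_1,\dots,Y_k\in\mathcal X$ maximizing $\min_{i<j}d(Y_i,Y_j)$.

If the optimum is positive, any approximate solution consists of distinct sets. Throughout, polynomial time means polynomial in the input size and $k$. We use the following subproblem from [13].

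**Definition (Weighted Extension).** Given $c\in\mathbb Q^E$ and disjoint sets $\mathit{In},\mathit{Ex}\subseteq E$, maximize $c(X)$ over $X\in\mathcal X$ with $\mathit{In}\subseteq X\subseteq E\setminus\mathit{Ex}$.

For common bases of two matroids, this problem is solvable in polynomial time. Moreover, the convex hull of the common bases is the intersection of the two base polytopes [19, Chapter 41].

### 2.1 Exchanges in base polytopes

An *integral base polytope* on a finite set $J$ is a polytope
$$Q=\{a\in\mathbb R^J: a(U)\le f(U)\text{ for all }U\subseteq J,\ a(J)=f(J)\},$$
where $f$ is integer-valued and submodular with $f(\emptyset)=0$. Examples are matroid base polytopes and the segment with endpoints $\pm(\chi_u-\chi_v)$. This class is closed under the following operations [8, 16]:

- integer translation, negation, direct product, and Minkowski sum;
- fixing some coordinates to zero and deleting them, if the result is nonempty;
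- aggregation, which replaces the coordinates in each class of a partition by their sum.

A set $U$ is *tight* at $a$ if $a(U)=f(U)$. Tight sets are closed under union and intersection. For an integer point $a\in Q$, we write $u\to_a v$ if $a+\chi_u-\chi_v\in Q$, and we call this an *exchange*. The set $N_a(u)=\{v:u\to_a v\}$ is the smallest tight set containing $u$. Hence $\to_a$ is reflexive and transitive.

The next two lemmas are versions of standard exchange arguments.

**Lemma 1.** Let $u\to_a v$ and $a'=a+\chi_u-\chi_v$.

1. If $v\notin N_a(j)$, then $N_{a'}(j)=N_a(j)$.
2. If $j\to_{a'}j'$ but not $j\to_a j'$, then $j\to_a v$ and $u\to_a j'$.

*Proof.* If $v\notin N_a(j)$, then $N_a(j)$ remains tight at $a'$. Otherwise $N_a(j)\cup N_a(u)$ remains tight. This proves (2) and one inclusion in (1).

For the other inclusion, suppose that $U$ is tight at $a'$, contains $j$, and misses an element of $N_a(j)$. Then $U$ is not tight at $a$. So it has slack one at $a$, contains $u$, and misses $v$. Both $U\cap N_a(j)$ and $U\cup N_a(j)$ have slack at least one at $a$, the latter because it contains $u$ but not $v$. This contradicts submodularity. ∎

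**Lemma 2.** Let $a,b\in Q$ be integer points with $b(R)>a(R)$. Then there are $u,u'\in R$ and $p\notin R$ with $u\to_a p$ and $p\to_b u'$.

*Proof.* The set $U=\bigcup_{u\in R}N_a(u)$ is tight at $a$, and $W=\{j:N_b(j)\cap R=\emptyset\}$ is tight at $b$. If no such $p$ exists, then $U\cap W=U\setminus R$, and $U\cup W$ is the disjoint union of $R$ and $W$. Submodularity gives
$$a(U)+b(W)\ge a(U\setminus R)+b(R)+b(W).$$
Thus $a(R)\ge b(R)$, a contradiction. ∎

## 3 A framework for finding max-min diverse solutions

A *$\rho$-sample* of $S\subseteq E$ contains each $e\in S$ independently with probability $1-\exp(-\rho w_e)$. Our framework needs Weighted Extension and the following subroutine.

**Definition (Probe).** Let $0<\gamma<1\le C$ be constants. A *$(\gamma,C)$-probe* is a randomized polynomial-time algorithm whose input consists of $k$, a family $\mathcal Y\subseteq\mathcal X$ of size at most $k$, and $A,B\in\mathcal Y$ with $D=d(A,B)>0$. Call $T\subseteq E$ *absorbed* if some $X\in\mathcal X$ satisfies
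$$T\subseteq X\triangle A\quad\text{and}\quad d(X,A)\le\gamma D.$$
For every input, at least one of the following must hold.

- **(P1)** With probability at least $1/20$, the probe returns $X\in\mathcal X$ with $d(X,\mathcal Y)\ge\gamma D$.
- **(P2)** For every $S\subseteq A\triangle B$ with $w(S)\ge D/2$ and every $\rho\ge C\ln k/D$, a $\rho$-sample of $S$ is absorbed with probability at most $1/(2k)$.

The existence of a probe is a structural property of $\mathcal X$. For example, both conditions can fail when $\mathcal X$ consists of $B$ and a Hamming ball around $A$.

Let $w_{\min}$ be the least positive weight.

**Algorithm 1 (finding a solution far from $\mathcal Y$).**

1. Run the probe for all $A,B\in\mathcal Y$ with $d(A,B)>0$.
2. For every $B\in\mathcal Y$ and every power of two $R\in(w_{\min}/2,\,w(E)]$, draw a $(2C\ln k/R)$-sample $T$ of $E$. Find $X\in\mathcal X$ maximizing $d(X,B)$ subject to $X\cap T=B\cap T$.
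3. Among the solutions found, return one farthest from $\mathcal Y$.

Since $d(X,B)$ is affine in $X$, Step 2 is an instance of Weighted Extension.

**Lemma 3.** With probability at least $k^{-4C}/20$, Algorithm 1 returns $X$ with $d(X,\mathcal Y)\ge\gamma\operatorname{rad}(\mathcal Y)/4$.

*Proof.* Assume $\operatorname{rad}(\mathcal Y)>0$. Let $Z$ be a solution farthest from $\mathcal Y$, and let $B\in\mathcal Y$ be nearest to $Z$. Choose $R$ with $R\le d(Z,B)<2R$. Call $A\in\mathcal Y$ *distant* if $d(A,B)\ge R/2$. If (P1) holds for $(A,B)$ for some distant $A$, we are done. So assume that (P2) holds for all of them.

The sample $T$ misses $Z\triangle B$ with probability at least $k^{-4C}$. Condition on this event. Then $Z$ is feasible in Step 2, so $d(X,B)\ge R$. Hence $d(X,A)\ge R/2$ whenever $A$ is not distant.

For distant $A$, let $S_A=(A\triangle B)\setminus(Z\triangle B)$. The inequality $d(Z,A)\ge d(Z,B)$ implies $w(S_A)\ge d(A,B)/2$. The set $T\cap S_A$ is still a sample of $S_A$, with rate at least $C\ln k/d(A,B)$, and it is contained in $X\triangle A$. By (P2) and a union bound, with probability at least $1/2$ we have $d(X,A)>\gamma R/2$ for all distant $A$. ∎

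**Theorem 4.** Suppose that $\mathcal X$ has a $(\gamma,C)$-probe and a polynomial-time algorithm for Weighted Extension. Then a randomized polynomial-time algorithm finds, with probability at least $0.99$, a family $\mathcal Y$ of $k$ solutions such that:

1. $\mathcal Y$ is a $(\gamma/8)$-approximate solution of Max-Min Diverse Solutions;
2. $\operatorname{rad}(\mathcal Y)\le(8/\gamma)\operatorname{rad}(\mathcal Y')$ for every family $\mathcal Y'$ of $k$ solutions.

*Proof.* Start with any solution and add $k-1$ more. For each addition, take the best result of $O(k^{4C}\log k)$ runs of Algorithm 1. With the required probability, every addition meets the bound of Lemma 3. It suffices to compute the sampling probabilities to polynomially many bits.

While fewer than $k$ solutions have been chosen, two members of an optimal family share a nearest chosen solution. The current radius is therefore at least half the optimum, which proves (1).

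For (2), add to $\mathcal Y$ a solution farthest from it. These $k+1$ solutions have pairwise distances at least $\gamma\operatorname{rad}(\mathcal Y)/4$, and two of them share a nearest member of $\mathcal Y'$. ∎

## 4 A probe for common bases of two matroids

Let $\mathcal X$ be the family of common bases of two matroids with base polytopes $P_1$ and $P_2$, and put $P=P_1\cap P_2$. Fix $\mathcal Y,A,B,D$ as in the definition of a probe. Call $X\in\mathcal X$ *far* if $d(X,\mathcal Y)\ge\gamma D$.

We use the parameters
$$\delta=\frac1{200},\quad \varepsilon=\frac1{2000},\quad \gamma=\frac{\varepsilon}{2700H},\quad q=\lceil C_1\ln k\rceil,\quad m=\lceil C_2\ln k\rceil,\quad s=\frac Dm.$$
Here $H,C_1,C_2,C$ are sufficiently large absolute constants, chosen in this order. In particular, $q\le\delta m/100$ and $C\ln k\ge200m$.

The probe first arranges almost all of $A\triangle B$ along a few paths. It then optimizes random linear functions defined along these paths. If it fails, duality gives a potential that no sequence of exchanges can increase by much. We show that absorption would force this potential to take nearly equal values at many pairs of places, which the randomness makes unlikely.

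### 4.1 Arranging the elements along paths

**Definition (Track).** A *track* consists of a point $\bar x\in P$, at most $3q$ disjoint sequences of elements of $A\triangle B$ with union $L$, and signs $\sigma\in\{\pm1\}^L$, with the following properties.

- **(T1)** Signs alternate along each sequence, and pairs of consecutive elements alternately have *type* 1 and *type* 2.
- **(T2)** For $i=1,2$, we have $\bar x+v\in P_i$ whenever $\|v\|_\infty\le1/4$, $v$ is supported on pairs of type $i$, and $v$ sums to zero on each such pair.
- **(T3)** The *regular* elements, meaning those $e\in L$ with $\sigma_e=B_e-A_e$, have total weight at least $0.998D$.

**Lemma 5.** There is a randomized polynomial-time procedure that returns a far solution or a track with probability at least $4/5$.

*Proof.* Put $\eta=10^{-5}$, $\theta=\eta/(4nq)$, and $x^0=(2A+B)/3$. We use the form
$$\langle u,v\rangle=\frac1D\sum_{e\in A\triangle B}w_eu_ev_e$$
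and its seminorm $\|\cdot\|$, in which the unit cube has diameter one.

*The walk.* Start at $x=x^0$. Let $V$ be the direction space of the smallest face of $P$ containing $x$. While $\dim V\ge q$, compute an orthogonal basis of $V$ and scale its vectors of nonzero norm to have norms in $[\theta/2,\theta]$. Then take one of the following steps.

- If some basis vector $u$ has norm zero, or one of $x\pm u$ is outside $P$, move parallel to $u$ to a smaller face. This takes a step of norm at most $\theta$.
- Otherwise, add a uniformly random basis vector with a uniformly random sign.

Faces and maximal step lengths are computable in polynomial time [12]. We compute the basis from the face alone, so each step adds only polynomially many bits to the encoding of $x$.

There are at most $n$ steps of the first kind, of total norm at most $\eta/4$. The steps of the second kind form a martingale $M$ with $\|M\|\le2$. Each increases $\|M\|^2$ by at least $\theta^2/4$ in expectation, so their expected number is at most $16/\theta^2$. We abort after $160/\theta^2$ such steps, which happens with probability at most $1/10$.

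Fix $Y\in\mathcal Y$. The increments of $\langle Y-x^0,M\rangle$ are bounded by $\theta\le 1/q$. By Bessel's inequality, their conditional variances are at most $\theta^2/q$, and so sum to at most $160/q$. By Freedman's inequality [7], this martingale exceeds $\eta/4$ with probability at most
$$\exp\left(-\frac{(\eta/4)^2}{320/q+\theta\eta/6}\right)\le\frac1{10k}.$$
Thus, with probability at least $4/5$, we stop at a point $\bar x=x^0+v$ with $\dim V<q$ and
$$\langle Y-x^0,v\rangle\le\eta/2\quad\text{for all }Y\in\mathcal Y.$$

*The far case.* If $\|v\|^2\ge\eta$, take $X\in\mathcal X$ maximizing $\langle X,v\rangle$. Then $d(X,Y)/D\ge\langle X-Y,v\rangle\ge\eta/2$ for all $Y\in\mathcal Y$. Hence $X$ is far.

*The track case.* Suppose $\|v\|^2<\eta$. For each $i$, a maximal chain of sets tight at $\bar x$ in $P_i$ partitions $E$ into *classes*. The smallest face of $P_i$ containing $\bar x$ is a product of matroid base polytopes on these classes. Its direction space consists of the vectors summing to zero on every class [8, Section 3.3]. In particular, $\bar x$ has an integer sum on every class, and each integral coordinate forms a singleton class.

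Form a bipartite multigraph in which each fractional element joins its two classes. All these elements lie in $A\triangle B$. The graph has no vertex of degree one, and its cycle space has dimension $\dim V<q$. By suppressing vertices of degree two, we can partition its edges into at most $3q$ paths, possibly closed, whose internal vertices have degree two. An internal vertex is a class $\{e,f\}$ with $\bar x_e+\bar x_f=1$, and its factor in the product is the segment between $\chi_e$ and $\chi_f$.

Keep the paths that contain an element with $|v_e|\le1/12$. On each of them, $\bar x$ alternates between $\alpha$ and $1-\alpha$ for some $\alpha\in[1/4,5/12]$. Set $\sigma_e=1$ if $\bar x_e<1/2$, and $\sigma_e=-1$ otherwise. This gives (T1) and (T2). Every $e\in A\triangle B$ with $|v_e|\le1/12$ is regular, and the other elements of $A\triangle B$ weigh at most $144\eta D$. This gives (T3). ∎

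Given a track, its *junctions of type $i$* are the pairs of type $i$, together with a singleton for each element of $L$ in no such pair. Let $J$ be the disjoint union of the junctions of both types.

Regard each $e\in L$ as an edge between its two junctions. Direct it toward its junction of type 1 if $\sigma_e=1$, and toward its junction of type 2 otherwise. By (T1), every sequence becomes a directed path. For $z\in\mathbb R^L$, let $\partial z(j)$ be the inflow minus the outflow at $j$. For $\pi\in\mathbb R^J$, let $\nabla\pi_e=\pi(\text{head of }e)-\pi(\text{tail of }e)$. Then $\pi\cdot\partial z=\nabla\pi\cdot z$.

For $y\in\mathbb R^E$, define $z^y\in\mathbb R^L$ by $z^y_e=\sigma_e(y_e-A_e)$. If $X\in\mathcal X$ and $e\in X\triangle A$ is regular, then $z^X_e=1$.

Let $Q\subseteq\mathbb R^J$ consist of the vectors
$$a(j)=\begin{cases}(y^1-A)(j)&\text{if $j$ has type 1},\\ (A-y^2)(j)&\text{if $j$ has type 2},\end{cases}$$
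where $y^1\in P_1$ and $y^2\in P_2$ agree outside $L$.

**Lemma 6.** The set $Q$ is an integral base polytope. It contains $\partial z^X$ for every $X\in\mathcal X$, and in particular it contains $0$. If $\partial z\in Q$ and $\|z\|_\infty\le1$, then some $y\in P$ satisfies $z^y=(8z^{\bar x}+z)/9$.

*Proof.* Take $(P_1-A)\times(A-P_2)$ on two copies of $E$. For each $e\notin L$, add the segment with endpoints $\pm(\chi_{e^1}-\chi_{e^2})$, where $e^1,e^2$ are the copies of $e$, and then fix these two coordinates to zero. Aggregating over the junctions gives $Q$. The choice $y^1=y^2=X$ gives $\partial z^X$.

Now let $y^1,y^2$ represent $\partial z$. Define $y'_e=A_e+\sigma_ez_e$ on $L$ and $y'=y^1=y^2$ elsewhere. The vector $y'-y^i$ is supported on $L$, sums to zero on every junction of type $i$, and has entries of absolute value at most two. By (T2),
$$y:=\frac{8\bar x+y'}9=\frac89\left(\bar x+\frac{y'-y^i}8\right)+\frac19y^i\in P_i\qquad(i=1,2).\qquad∎$$

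### 4.2 Random objectives and their duals

Lay each path on its own line, giving edge $e$ length $w_e$. Divide it into half-open *blocks* of length $s$ and a remainder shorter than $s$. There are at most $m$ blocks.

A junction in a block has a relative position $\xi\in[0,1)$. The *core* of the block is the set of its junctions with $\xi\in[0.01,0.99]$. A junction with $\xi\in[0.02,0.98]$ is a *middle junction*. A *middle edge* joins two middle junctions of the same block.

For each block $t$, independently choose a uniform sign $\tau_t$ and a uniform height $h_t\in[0,H]$. Call the block and its core *positive* if $\tau_t=1$. We define $\psi^+,\psi^-\in\mathbb R^J$ to be zero outside the blocks. On block $t$, they equal $\tau_t$ times the piecewise linear function of $\xi$ through
$$(0,0),\quad(0.01,h_t),\quad(\omega,h_t+1),\quad(0.99,h_t),\quad(1,0),$$
where $\omega=0.98$ for $\psi^+$ and $\omega=0.02$ for $\psi^-$. Since $|\nabla\psi^\pm_e|\le100Hw_e/s$, we have
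$$|\nabla\psi^\pm\cdot(z^X-z^Y)|\le\varepsilon m/27\quad\text{whenever }d(X,Y)\le\gamma D.\tag{1}$$

**Algorithm 2 (the probe).**

1. Run the procedure of Lemma 5. If it finds a far solution, return it.
2. If it finds a track, draw $\psi^\pm$ and find common bases $X^\pm$ maximizing $\nabla\psi^\pm\cdot z^X$. Return the one farther from $\mathcal Y$.

The rest of this section is analysis only. **Assume that (P1) fails.** Then a track is produced with probability at least $3/4$. Hence there is a track for which Step 2 finds a far solution with probability less than $1/15$. We fix this track and prove (P2).

Call $\pi^+,\pi^-\in\mathbb R^J$ *certificates* if
$$\max_{a\in Q}\pi^\pm\cdot a\le\varepsilon m\quad\text{and}\quad\|\nabla(\pi^\pm-\psi^\pm)\|_1\le\varepsilon m.\tag{2}$$

**Lemma 7.** Certificates exist with probability at least $9/10$.

*Proof.* For fixed $y\in P$, the value $\nabla\psi^\pm\cdot z^y$ is a sum of at most $m$ independent symmetric terms, each bounded by $2(H+1)$. By Hoeffding's inequality, with probability at least $29/30$ both values are at most $\varepsilon m/27$ in absolute value for all $y\in\mathcal Y\cup\{\bar x\}$.

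Suppose also that Step 2 finds no far solution. By (1), both objectives are then at most $2\varepsilon m/27$ on $P$. Lemma 6 gives
$$\max\{\nabla\psi^\pm\cdot z:\ \partial z\in Q,\ \|z\|_\infty\le1\}\le26\varepsilon m/27<\varepsilon m.$$
By linear programming duality, the left side equals
$$\min_{\pi\in\mathbb R^J}\Big(\max_{a\in Q}\pi\cdot a+\|\nabla(\psi^\pm-\pi)\|_1\Big).$$
Both terms are nonnegative because $0\in Q$, so (2) follows. ∎

The slack in the last inequality allows the algorithm to round the heights to polynomially many bits.

When certificates exist, choose them by a fixed rule. Put $\psi=(\psi^++\psi^-)/2$ and $\pi=(\pi^++\pi^-)/2$. This pair also satisfies (2). Let $\kappa_t$ be the sum of $|\nabla(\pi-\psi)_e|$ over the edges with both ends in block $t$, so that $\sum_t\kappa_t\le\varepsilon m$.

In a positive block $t$, the function $\psi$ lies in $[h_t,h_t+1]$ on the core. It is at least $h_t+1/2$ at middle junctions and at most $h_t$ outside the core. Therefore, for junctions $u,v$ of this block,
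$$|\pi(u)-\pi(v)|\le1+\kappa_t\quad\text{if both are in the core},\tag{3}$$
$$\pi(u)-\pi(v)\ge\tfrac12-\kappa_t\quad\text{if $u$ is a middle junction and $v$ is outside the core}.\tag{4}$$

A *link* is a pair $(u,v)$ of junctions such that $v$ lies in the core of a positive block and $u$ lies outside that block. We call that block the *anchor* of the link. The next lemma says that $\pi$ is unlikely to be nearly equal at the two ends of many prescribed links.

**Lemma 8.** Fix the signs $\tau$ and a set $\Lambda$ of at least $\delta m$ links with distinct anchors. With probability at least $1-8^{-m}$ over the heights, no $\pi\in\mathbb R^J$ satisfies both
$$\|\nabla(\pi-\psi)\|_1\le m\quad\text{and}\quad\sum_{(u,v)\in\Lambda}|\pi(u)-\pi(v)|\le2m.$$

*Proof.* For each link $(u,v)$, draw an arc from its anchor to the block containing $u$, if there is one. A loopless digraph of maximum out-degree one is 3-colorable. So there is $\Lambda'\subseteq\Lambda$ of size at least $\delta m/3$ in which no first endpoint lies in an anchor of $\Lambda'$. Condition on the heights of all blocks other than these anchors. For a link of $\Lambda'$ with anchor $t$, the difference $\psi(v)-\psi(u)$ is now $h_t$ plus a constant.

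Suppose that $\pi$ exists. Greedily partition the junctions of each path into segments on which $\pi-\psi$ has total variation at most $\sqrt H$. The number of segments is at most
$$3q+m/\sqrt H\le\delta m/12.$$
Delete from $\Lambda'$ the at most $2m/\sqrt H$ links with $|\pi(u)-\pi(v)|>\sqrt H$. A set $\Lambda''$ of $\ell\ge\delta m/6$ links remains.

Let $c(j)$ be the value of $\pi-\psi$ at the first junction of the segment containing $j$. Every link in $\Lambda''$ satisfies
$$|\psi(v)-\psi(u)+c(v)-c(u)|\le3\sqrt H.$$
Regard the values of $c$ on the segments as free parameters. Then the vector $(h_t/H)$, indexed by the anchors of $\Lambda''$, is within $\ell_\infty$-distance $\zeta=3/\sqrt H$ of an affine subspace of dimension at most $\ell/2$. This subspace is determined by $\Lambda''$ and by which consecutive endpoints along the paths share a segment. There are at most $2^m4^m$ such choices.

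Fix one choice. The points of the subspace within distance $\zeta$ of $[0,1]^\ell$ form a set of diameter at most three. By a volume argument in the subspace, this set has a $\zeta$-net of size at most $(7/\zeta)^{\ell/2}$. A uniform point of the cube is therefore within distance $\zeta$ of the subspace with probability at most
$$(7/\zeta)^{\ell/2}(4\zeta)^\ell=(112\zeta)^{\ell/2}\le64^{-m},$$
provided that $H$ is large enough. A union bound completes the proof. ∎

### 4.3 An exchange process

Let $a\in Q$ be an integer point and let $F$ be a set of cores. The digraph $G(a,F)$ has vertex set $F$. It has an arc from $K$ to $K'\ne K$ if $u\to_a v$ for some $u\in K$ and $v\in K'$.

Let $u,v$ be junctions outside the cores of $F$. A *route of length $r$* from $u$ to $v$ is a sequence of exchanges
$$u=u_0\to_a v_0,\quad u_1\to_a v_1,\quad\dots,\quad u_r\to_a v_r=v,$$
where $v_{i-1},u_i\in K_i$ for distinct cores $K_1,\dots,K_r\in F$. Exchanging along a *longest* route preserves the structure we need.

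**Lemma 9.** Suppose that $G(a,F)$ is acyclic, and take a longest route from $u$ to $v$. Let $F'=F\setminus\{K_1,\dots,K_r\}$, and let $I\subseteq\{0,\dots,r\}$ consist of indices of equal parity. Then
$$a'=a+\sum_{i\in I}(\chi_{u_i}-\chi_{v_i})$$
belongs to $Q$, and $G(a',F')$ is acyclic. Moreover, every exchange at $a'$ within a single core of $F'$ is also an exchange at $a$.

*Proof.* Perform the exchanges in increasing order of $i$. We prove the assertions by induction. Let $a''$ be the point just before exchange $i$.

We claim that exchange $i$ is available at $a''$, and that every route at $a''$ from $u_i$ to $v_i$ through $F'$ is also a route at $a$. This is clear for the first index of $I$. For a later index, let $W$ be the union of the cores reachable from $K_i$ in $G(a,F)$, including $K_i$. An earlier index $i'\in I$ has $v_{i'}\in K_{i'+1}$ with $i'+1<i$. By acyclicity, $v_{i'}\notin N_a(j)$ for every $j\in W$. Lemma 1(1) now gives $N_{a''}(j)=N_a(j)$ for all $j\in W$, which proves the claim.

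It follows that at $a''$ there is no route of positive length from $u_i$ to $v_i$ through $F'$. Otherwise we could insert it into the original route and obtain a longer one.

Now perform exchange $i$. By Lemma 1(2), any new exchange $j\to j'$ satisfies $j\to_{a''}v_i$ and $u_i\to_{a''}j'$. A new exchange within a core of $F'$ would thus give a route of length one from $u_i$ to $v_i$. A new directed cycle would also give a route of positive length: follow it from the head of a new arc to the tail of the next new arc. Both are impossible. ∎

To *push from $u$ to $v$*, take a longest route and discard its cores from $F$. Among the indices with $\pi(u_i)>\pi(v_i)$, let $I$ be the parity class with the larger sum of $\pi(u_i)-\pi(v_i)$. Replace $a$ by $a'$, and *record* the pairs $(u_{i-1},v_{i-1})$ for $1\le i\le r$. We only push from junctions in discarded cores, so these pairs are links with anchors at $K_1,\dots,K_r$.

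Suppose that certificates exist, and let $X\in\mathcal X$ satisfy $d(X,A)\le\gamma D$. The *process for $X$* starts with $a=0$, $b=\partial z^X$, and $F=\emptyset$. All unspecified choices follow fixed rules that do not depend on the heights or the certificates.

**Phase 1.** Scan the positive cores. Add the current core $K$ to $F$ if $G(a,F\cup\{K\})$ is acyclic. Otherwise, some $u,v\in K$ are joined by a route of positive length. In that case, discard $K$ and push from $u$ to $v$.

Phase 1 does not depend on $X$. At its end, we classify the middle edges of the cores in $F$. Such an edge is *bypassed* if it lies between the ends of an exchange $u\to_a v$, where $u$ is a middle junction and $v$ is in the same core. Otherwise it is *rigid*. A core is *eligible* if it has a rigid edge $e$ and a later rigid edge $g$ with $z^X_e=1$ and $z^X_g=0$.

**Phase 2.** While $F$ contains an eligible core $K$, take the following step.

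1. Let $R$ be the set of junctions between its edges $e$ and $g$. Then $a(R)=0$ and $b(R)=1$. By Lemma 2, choose $u,u'\in R$ and $p\notin R$ with $u\to_a p$ and $p\to_b u'$.
2. Discard $K$, and also the core containing $p$ if it belongs to $F$. Push from $u$ to $p$.
3. If $\pi(p)>\pi(u')$, replace $b$ by $b+\chi_p-\chi_{u'}$.
4. If $p$ is outside the block of $K$, record the link $(p,u')$.

The values of $a(R)$ and $b(R)$ are as stated because neither vector has changed on any core still in $F$. Furthermore,
$$p\notin K.\tag{5}$$
Indeed, if $p\in K$, then by Lemma 9 the exchange $u\to p$ already existed at the end of Phase 1. It would bypass $e$ or $g$.

The *gain* of a step is the increase in $\pi\cdot(a+b)$. Every gain is nonnegative.

**Lemma 10.** The total gain is at most $4\varepsilon m$. For each fixed $X$, the probability that certificates exist and the process records at least $\delta m$ links is at most $2^{-m}$.

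*Proof.* By (1) and (2), the value $\pi\cdot(a+b)$ starts at no less than $-2\varepsilon m$ and never exceeds $2\varepsilon m$. This proves the first assertion.

Consider the exchanges of the route in one step, together with $p\to_b u'$ if the step is in Phase 2. They form a cyclic sequence in which each exchange ends in the core where the next one begins. Let $\Delta_i$ be their differences, taken as $\pi(\text{start})-\pi(\text{end})$. By (3), we have $|\sum_i\Delta_i|\le\sum_t(1+\kappa_t)$, where $t$ ranges over the blocks of these cores. The positive $\Delta_i$ sum to at most twice the gain. Hence
$$\sum_i|\Delta_i|\le4\cdot\text{gain}+\sum_t(1+\kappa_t).$$
All these cores are discarded in this step. So the recorded links have distinct anchors, and their absolute differences in $\pi$ sum to at most $(1+17\varepsilon)m\le2m$.

Now fix $\tau$. A step with a route of length $r$ depends on $\pi$ only through at most $r+2$ binary decisions, and it discards at least $r+1$ cores. Thus there are at most $4^m$ possible executions. Apply Lemma 8 to the link set of each execution that records at least $\delta m$ links. The union bound is $4^m8^{-m}=2^{-m}$. ∎

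**Lemma 11.** The bypassed edges have total weight at most $12\varepsilon D$.

*Proof.* Let $a,F$ be as at the end of Phase 1. Since $\pi\cdot a\ge0$, (2) gives $\pi^\pm\cdot a\ge-\varepsilon m$. Therefore
$$\pi^\pm\cdot(a'-a)\le2\varepsilon m\quad\text{for all }a'\in Q.\tag{6}$$

Consider the exchanges $u\to_a v$ within cores of $F$ for which $u$ is a middle junction and $v$ precedes $u$. Regard each as the interval of edges from $v$ to $u$. From the inclusion-maximal intervals, choose a minimal subfamily with the same union. Taking every other interval splits it into two families of edge-disjoint intervals. Keep the heavier family, and let $W$ be its weight.

Order its exchanges by a topological order of $G(a,F)$, and within each core by their order on the path. If $(u',v')$ comes before $(u,v)$, then $v'\notin N_a(u)$. For different cores this follows from the topological order. Within a core it follows from the maximality of the interval from $v$ to $u$. By Lemma 1(1), we can perform all these exchanges in this order.

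The intervals lie at relative positions in $[0.01,0.98]$ of positive blocks, where $\nabla\psi^+_e\ge w_e/s$. The exchanges thus increase $\pi^+\cdot a$ by at least $W/s-\varepsilon m$. By (6), $W\le3\varepsilon D$. The union of all the intervals therefore weighs at most $6\varepsilon D$.

The case where $v$ follows $u$ is symmetric. It uses $\pi^-$ and the bound $\nabla\psi^-_e\le-w_e/s$ on $[0.02,0.99]$. ∎

Call a rigid edge *good* if it is regular and is followed in its core by rigid edges of total weight at least $s/100$. This notion does not depend on $X$.

**Lemma 12.** If at least $m/40$ cores contain a good edge belonging to $X\triangle A$, then the process for $X$ records at least $\delta m$ links.

*Proof.* Such a core is eligible unless $X\triangle A$ contains all the rigid edges after that good edge. Since $d(X,A)\le\gamma D$, there are at most $100\gamma m$ exceptions. So at least $m/50$ cores are eligible, and Phase 2 discards all of them.

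Suppose that a step of Phase 2 records no link. Then its route has length zero and $p$ lies in the block $t$ of $K$. The step discards only $K$, and by (4) and (5) it gains at least $1/2-\kappa_t$. By Lemma 10, there are at most $10\varepsilon m$ such steps.

A step that records $\ell\ge1$ links discards at most $\ell+2\le3\ell$ cores. The number of recorded links is therefore at least
$$\frac{m/50-10\varepsilon m}{3}=\delta m.\qquad∎$$

### 4.4 Random samples are rarely absorbed

**Lemma 13.** If (P1) fails for Algorithm 2, then (P2) holds.

*Proof.* Let $S$ and $\rho$ be as in (P2), so that $\rho s\ge200$. Let $T$ be a $\rho$-sample of $S$. Call an element $e$ *heavy* if $w_e>s/100$, and *light* otherwise.

Suppose first that the heavy elements of $S$ weigh at least $D/10$. Each satisfies $\rho w_e\ge2$, so
$$\mathbf E[\exp(-\rho w(T))]\le\prod_{e\in S\text{ heavy}}2\exp(-\rho w_e)\le\exp(-\rho D/20).$$
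An absorbed set weighs at most $\gamma D$. By Markov's inequality, $T$ is absorbed with probability at most $\exp(-\rho D/40)\le1/(2k)$.

We may now assume that the light elements of $S$ weigh at least $0.4D$. Let $S_0$ consist of those that are regular middle edges. A light edge that is not a middle edge is covered by the remainders and by the first and last $3\%$ of the blocks. Hence (T3) gives
$$w(S_0)\ge(0.4-0.002-0.06)D-3qs\ge0.33D.$$

Draw the signs and heights independently of $T$. Call the draw *typical* if:

- certificates exist;
- the edges of $S_0$ in positive blocks weigh at least $0.16D$;
- Phase 1 records fewer than $\delta m$ links.

The draw is typical with probability at least $1/2$. This follows from Lemma 7, Hoeffding's inequality, and Lemma 10 with $X=A$.

For a typical draw, Phase 1 discards at most $2\delta m$ cores. In each remaining core, the rigid edges of $S_0$ that are not good weigh at most $0.02s$. By Lemma 11, the good edges of $S_0$ thus weigh at least
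$$(0.16-2\delta-12\varepsilon-0.02)D\ge D/10.$$
If they weigh $W\le s$ in some core, then $T$ contains one of them with probability at least $W/(2s)$. These events are independent for different cores, and their probabilities sum to at least $m/20$. By Chernoff's inequality, the probability that $T$ contains good edges in fewer than $m/40$ cores is at most $\exp(-m/160)$.

For each absorbed set $T$, fix a solution $X_T$ witnessing this. The choice depends only on $T$, and not on the draw. Suppose that $T$ is absorbed and the draw is typical. By Lemma 12, either $T$ contains good edges in fewer than $m/40$ cores, or the process for $X_T$ records at least $\delta m$ links.

We bound the first event by conditioning on the draw. We bound the second by conditioning on $T$ and applying Lemma 10. Independence gives
$$\tfrac12\Pr[T\text{ is absorbed}]\le\exp(-m/160)+2^{-m}\le\frac1{4k}.\qquad∎$$

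Algorithm 2 is therefore a $(\gamma,C)$-probe, and Theorem 4 yields our main result.

**Theorem 14.** There is an absolute constant $c>0$ with the following property. Let two matroids on $E$ with a common base be given by independence oracles, together with $w\colon E\to\mathbb Q_{\ge0}$ and $k\ge2$. A randomized algorithm, running in time polynomial in the input size and $k$, finds with probability at least $0.99$ common bases $Y_1,\dots,Y_k$ such that
$$\min_{i<j}d(Y_i,Y_j)\ \ge\ c\max_{X_1,\dots,X_k\in\mathcal X}\ \min_{i<j}d(X_i,X_j).$$
Moreover, their covering radius is at most $1/c$ times the smallest covering radius of any $k$ common bases.

## 5 Further applications

Since zero weights are allowed, we may add auxiliary elements without changing distances. We use this in several standard reductions.

**Common independent sets and bipartite matchings.** To represent common independent sets of size at least $r$, add $n-r$ free elements of weight zero to both matroids and truncate them to rank $n$. The restrictions of the resulting common bases to $E$ are exactly the desired sets. Two partition matroids give bipartite matchings.

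**Arborescences.** Spanning arborescences with a given root are the common bases of a graphic matroid and a partition matroid.

**Shortest paths.** When arc lengths are positive, the arcs on shortest paths between two given vertices form an acyclic digraph. Create a vertex $v^+$ for every vertex except the sink, and a vertex $v^-$ for every vertex except the source. Replace each arc $uv$ by an edge $u^+v^-$, and add an edge $v^+v^-$ of weight zero for every internal vertex. The perfect matchings of this bipartite graph correspond to the shortest paths, and distances are preserved.

**Minimum-cost solutions.** Let a cost function be given, possibly unrelated to $w$. By Frank's weight-splitting theorem [6], we can split it in polynomial time as $c_1+c_2$ so that a common base has minimum cost exactly when it is a $c_i$-minimum base of the $i$th matroid for $i=1,2$. The $c_i$-minimum bases again form a matroid with a polynomial-time independence oracle.

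**Corollary 15.** The guarantees of Theorem 14 hold for common independent sets and bipartite matchings of size at least $r$, bipartite perfect matchings, spanning arborescences, and shortest paths with positive arc lengths. They also hold for minimum-cost common bases and for the minimum-cost members of each of these families.

## 6 Conclusion

We have shown that the max-min diversity of common bases of two matroids can be approximated within a constant factor in time polynomial in the input size and the number of solutions. For this family, this answers the question of Hanaka et al. [13] about the minimum distance.

Several questions remain open. Can the algorithm be derandomized? Can the factor be brought close to the value $1/2$ given by exact farthest insertion? Finally, do perfect matchings in general graphs admit a probe? Theorem 4 would then apply to them, but our proof of Lemma 6 does not handle their odd-set constraints.
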